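\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,d}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mh}{\mathsf{h}}
\newcommand{\mq}{\mathsf{q}}
\newcommand{\mR}{\mathsf{R}}
\DeclareMathOperator{\dist}{dist}

\title{Exact total variation asymptotics for Schr\"odinger--F\"ollmer sampling
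of boundary-vanishing densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the leading term of the total variation error of the
Schr\"odinger--F\"ollmer sampler, run with $n$ uniform steps and no
regularization, when the target density behaves like the $\beta$th power of the
distance to the boundary of a smooth bounded domain. For every $\beta>-1$, the
error is asymptotic to a positive constant times $n^{-\min\{1,(1+\beta)/2\}}$.
Above $\beta=1$, the constant is the $L^1$ norm of an explicit interior term.
Below $\beta=1$, it is a boundary integral times a number depending on $\beta$
alone. At $\beta=1$ the two contributions add, and the expected logarithm is
absent because of a cancellation at every scale. For piecewise linear densities,
including triangular kernel mixtures, the error has exact order $\log n/n$ if two
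components of the positivity set touch with unequal slopes, and exact order $1/n$
otherwise.
\end{abstract}

\noindent\textbf{Keywords.} Schr\"odinger--F\"ollmer sampler; Euler--Maruyama
scheme; total variation distance; error expansion; boundary layer.

\medskip
\noindent\textbf{MSC 2020.} 65C05; 65C30.

\section{Introduction and main results}\label{sec:intro}

The Schr\"odinger--F\"ollmer (SF) sampler discretizes a diffusion whose law at a
fixed time $T>0$ is a given target $\mu(dx)=\rho(x)\dd x$ \cite{Follmer,Huang}.
In this paper $\rho$ has compact support in $\R^d$. Let $G_s$ be the density of
$N(0,sI_d)$, let $P_sf=G_s*f$, and put $\phi=\rho/G_T$. We index functions by the
remaining time $s>0$:
\[
h_s=P_s\phi,\qquad b_s=\nabla\log h_s,\qquad A_s=\nabla b_s .
\]
The diffusion is $dX_t=b_{T-t}(X_t)\dd t+dW_t$, $X_0=0$, and the sampler with step
$\tau=T/n$ is
\begin{equation}\label{eq:euler}
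Y_{i+1}=Y_i+\tau\,b_{T-i\tau}(Y_i)+\sqrt\tau\,Z_{i+1},\qquad Y_0=0 .
\end{equation}
The letters $Z,Z_i$ always denote independent standard Gaussian variables. Since
$h_s>0$ for $s>0$, the scheme is well defined even though $\rho$ has zeros. We
write $q_n$ for the density of $Y_n$ and $\delta_n=\frac12\|q_n-\rho\|_1$ for the
total variation error.

The closest earlier work is that of Kaneko and Nakano \cite{KN}. They consider
densities vanishing to order $\beta$ at a $C^2$ boundary and replace $\phi$ by
$(1-\varepsilon)\phi+\varepsilon$, as in \cite{EN}. From the asymptotics of the
regularized Fisher information they obtain the upper bounds $n^{-1/2}$ for
$\beta>1$, $\sqrt{\log n/n}$ for $\beta=1$, and $n^{-\beta/(1+\beta)}$ for
$\frac12<\beta<1$. They leave open lower bounds and the range $\beta\le\frac12$.
Wang and Zhang \cite{WZ} prove $\delta_n=O(\log n/n)$ when $\phi$ is of class
$C^4$, has bounded derivatives, and is bounded away from zero, which excludes our
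targets. For the related DDPM sampler (see \cite{Koike} for the correspondence),
the nearly first-order bounds of \cite{LY,JZ,JZL} use nonuniform grids and compare
the output with a smoothed target. First-order error expansions go back to Talay
and Tubaro \cite{TT} and Bally and Talay \cite{BT}, under smoothness assumptions
on the coefficients that fail here at time $T$. A version for diffusion models and
smooth test functions is given in \cite{HMP}.

We determine the asymptotics of $\delta_n$ itself. The starting point is an
expansion that involves no geometry. Put $\xi_s=X_{T-s}$. This variable has density
$p_s=G_{T-s}h_s$ for $0<s<T$, and we set $p_0=\rho$. Given $\xi_0=z$, the process
$\xi$ is a Brownian bridge from $z$ to $0$, whose expectation we denote by $\E_z$.
Norms of tensors are Euclidean. Define
\[
\Lambda_{m,s}=\sum_{k=1}^m\Bigl|\frac{\nabla^kh_s}{h_s}\Bigr|^{m/k},\qquad
R_s=-\frac{\nabla^2\!:\!(p_sA_s)}{2p_s},\qquad
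\Gamma_\eta(z)=\rho(z)\int_\eta^T\E_zR_s(\xi_s)\dd s,
\]
where $\nabla^k\!:\!F=\sum\partial_{i_1}\cdots\partial_{i_k}F_{i_1\dots i_k}$. Let
$q_{n,J}$ be the density obtained by following $X$ exactly until time $T-J\tau$ and
then taking the last $J$ steps of \eqref{eq:euler}.

Our first theorem isolates the effect of these last steps.

\begin{theorem}[Base expansion]\label{thm:base}
Suppose that, for some $\gamma\in(0,2)$,
\begin{equation}\label{eq:hyp}
\E\Lambda_{m,s}(\xi_s)\le Cs^{\gamma-m/2},\qquad 0<s\le T,\quad m=4,6 .
\end{equation}
Then $\|q_{n,J}-\rho\|_1=O(\tau^\gamma)$ for each fixed $J\ge1$, and the following
hold with constants independent of $J$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $\gamma<1$, then
$\limsup_n\tau^{-\gamma}\|q_n-q_{n,J}\|_1\le CJ^{\gamma-1}$.
\item If $\gamma=1$, then
$\limsup_n\tau^{-1}\|q_n-q_{n,J}-\tau\Gamma_{J\tau}\|_1\le CJ^{-1/4}$.
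\item If $\gamma>1$, then $\Gamma_\eta$ has an $L^1$ limit $\Gamma_0$ as
$\eta\downarrow0$, and $\|q_n-\rho-\tau\Gamma_0\|_1=o(\tau)$.
\end{enumerate}
\end{theorem}

We apply it to the following class. Write $D=\{\rho>0\}$ and
$r(x)=\dist(x,\partial D)$.

\begin{assumption}\label{ass}
Let $\beta>-1$. The set $D$ is bounded and open, with $C^2$ boundary, inner unit
normal $\nu$, and surface measure $\sigma$. Moreover:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $u^{-\beta}\rho(y+u\nu(y))\to c(y)$ as $u\downarrow0$, uniformly in
$y\in\partial D$, with $c$ continuous and positive;
\item $\rho\in C^3(D)$ and $|\nabla^k\rho|\le Cr^{\beta-k}$ in $D$ for $k=1,2,3$;
\item if $\beta=1$, there is $\alpha\in(0,1]$ such that
$|\rho(x)-c(y)((x-y)\cdot\nu(y))_+|\le C|x-y|^{1+\alpha}$ for all $x\in\R^d$ and
$y\in\partial D$.
\end{enumerate}
\end{assumption}

For example, one can take $\rho=w\varrho^\beta\mathbf 1_D$, where $w>0$ and
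$\varrho$ are $C^3$, $D=\{\varrho>0\}$ is bounded, and $\nabla\varrho\ne0$ on
$\partial D$. This includes uniform laws on smooth domains.

Two objects describe the error. With $\bar z$ the mean of $\mu$, the interior term
is defined on $D$ by
\begin{equation}\label{eq:Gamma}
\Gamma(z)=\sqrt{\rho(z)}\,\Delta\sqrt\rho\,(z)
+\rho(z)\Bigl(\frac d{2T}-\frac{|z-\bar z|^2}{4T^2}+\frac{V(z)}4\Bigr),\qquad
V(z)=\int_0^T\E_z|A_s(\xi_s)|^2\dd s,
\end{equation}
and by $\Gamma=0$ off $D$. The boundary term comes from a scheme on the line with
unit steps. Let $\omega_\beta(u)=u^\beta\mathbf 1_{\{u>0\}}$. Start from the
infinite measure $P_J\omega_\beta(u)\dd u$, apply the random maps
\[
u\longmapsto u+(\log P_j\omega_\beta)'(u)+Z_j,\qquad j=J,J-1,\dots,1,
\]
and call the resulting density $\mq_J$.

The main theorem gives the order and the constant of the error for all $\beta$.

\begin{theorem}\label{thm:main}
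Let Assumption~\ref{ass} hold. If $\beta\ge1$, then $\Gamma\in L^1(\R^d)$. If
$\beta\le1$, then $\mq_J$ converges in $L^1_{\rm loc}(\R)$ to a function $\mq$, and
$L_\beta:=\frac12\|\mq-\omega_\beta\|_{L^1(\R)}\in(0,\infty)$. Furthermore:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item if $\beta>1$, then
$\displaystyle\lim_{n\to\infty}\frac nT\,\delta_n=\frac12\|\Gamma\|_1>0$;
\item if $\beta=1$, then
$\displaystyle\lim_{n\to\infty}\frac nT\,\delta_n
=\frac12\|\Gamma\|_1+L_1\int_{\partial D}c\dd\sigma$;
\item if $-1<\beta<1$, then
$\displaystyle\lim_{n\to\infty}\Bigl(\frac nT\Bigr)^{(1+\beta)/2}\delta_n
=L_\beta\int_{\partial D}c\dd\sigma$.
\end{enumerate}
\end{theorem}

The number $L_\beta$ does not depend on $d$, $T$, or $\rho$. The proof also gives
the corresponding $L^1$ expansion of $q_n$; see \eqref{eq:expansion}. For
$\beta\le1$, no choice of the regularization parameter $\varepsilon$ improves the
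order (Remark~\ref{rem:reg}). Assumption~\ref{ass} asks for more smoothness than
\cite{KN}, where $\rho$ is only locally Lipschitz in $D$. Under the hypotheses of
\cite{KN} unchanged, we obtain $\delta_n=O(n^{-1/2})$ for every $\beta>0$
(Proposition~\ref{prop:lip}).

Case (ii) is the delicate one, since our bounds on the one-step errors then sum to
$\log n/n$. The logarithm disappears because the error created at each scale has
zero total mass and lies on one side of $\partial D$. If $D$ lies on both sides of
a boundary point, mass can be moved across that point. To measure this, for
$c_+,c_->0$ set
\[
\chi(c_+,c_-)=\frac{c_+c_-}{6(c_++c_-)}
\Bigl|\int_\R\Bigl(\frac{\mh'}{\mh}\Bigr)^3\dd x\Bigr|,\qquad
\mh(x)=\E\bigl[c_+(x+Z)_++c_-(x+Z)_-\bigr],
\]
and set $\chi=0$ if $c_+c_-=0$.

The last theorem shows that the logarithm can really occur.

\begin{theorem}\label{thm:pl}
Let $d=1$ and let $\rho$ be continuous and piecewise linear, with finitely many
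pieces. For $y\in\partial D$, let $c_\pm(y)=|\rho'(y\pm)|$. Then
\[
\delta_n=\frac{T\log n}n\sum_{y\in\partial D}\chi\bigl(c_+(y),c_-(y)\bigr)
+O\Bigl(\frac1n\Bigr),\qquad \liminf_{n\to\infty}n\delta_n>0 .
\]
Moreover, $\chi(c_+,c_-)>0$ if and only if $c_+c_->0$ and $c_+\ne c_-$.
\end{theorem}

Several tools are borrowed. The entropy estimate through the martingale property
of the drift is as in \cite{KN,Koike}; see also \cite{ELS}. Summing propagated
one-step errors is the method of \cite{TT}. One exact step and one Euler step
started from the exact marginal have been compared in total variation by Aghapour
and Bayraktar, as reported in \cite{DF}. Boundary layers of Gaussian-smoothed
measures are studied in \cite{BD}. Section~\ref{sec:base} proves
Theorem~\ref{thm:base}, Section~\ref{sec:drift} bounds the drift near the boundary,
and Section~\ref{sec:boundary} proves Theorems~\ref{thm:main} and~\ref{thm:pl}.

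\section{Proof of the base expansion}\label{sec:base}

Constants $C$ may depend on $\rho,d,T$ and may change from line to line. Kernels
act on densities from the right, and Markov kernels contract $L^1$. Under $\E_z$,
with $z$ in the support of $\rho$, we realize
\begin{equation}\label{eq:bridge}
\xi_s=(1-s/T)z+\sqrt{s(1-s/T)}\,Z,\qquad\text{so that}\quad
|\xi_s-z|\le C\sqrt s\,(1+|Z|).
\end{equation}
The transition kernel of $X$ from remaining time $s$ to remaining time $s'<s$ is
$K_{s,s'}(x,z)=G_{s-s'}(z-x)h_{s'}(z)/h_s(x)$, where $h_0=\phi$. Put $K_s=K_{s,0}$
and
\[
g_s=p_sR_s,\qquad
a_s(z)=(g_sK_s)(z)=\rho(z)\E_zR_s(\xi_s)=\phi(z)P_s(G_{T-s}R_s)(z).
\]
The laws $K_s(x,\cdot)$ are exponential tilts, with parameter $x/s$, of a compactly
supported measure, and have mean $x+sb_s(x)$. Hence, for $s$ bounded away from $0$,
all derivatives of $b_s$ of positive order are bounded, and
$|\nabla^2K_sf|\le C\|f\|_\infty$. Since
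$\int a_sf=-\frac12\int p_sA_s\!:\!\nabla^2K_sf$, this gives
\begin{equation}\label{eq:a-early}
\|a_s\|_1\le C,\qquad T/2\le s<T .
\end{equation}
In particular $\Gamma_\eta=\int_\eta^Ta_s\dd s$ is well defined in $L^1$.

We say that an expression has \emph{weight $m$} if it is a polynomial in the
entries of $\nabla^kh_s/h_s$ and $\nabla^kG_{T-s}/G_{T-s}$, $k\ge1$, and every
monomial contains $m$ derivatives in total. Thus $b_s$, $A_s$, $R_s$ have weights
$1$, $2$, $4$. A spatial derivative raises the weight by one and, by the heat
equation, $\partial_s$ raises it by two. By Young's inequality, an expression of
weight $m$ is bounded by $C\hL_{m,s}$, where
\[
\hL_{m,s}(x)=\Lambda_{m,s}(x)+t^{-m/2}(1+|x|^2/t)^{m/2},\qquad t=T-s .
\]
Similarly $|R_s|^{3/2}\le C\hL_{6,s}$. By \eqref{eq:hyp} and \eqref{eq:bridge},
\begin{equation}\label{eq:Theta}
\hT_m(s):=\E\hL_{m,s}(\xi_s)\le C\bigl(s^{\gamma-m/2}+(T-s)^{-m/2}\bigr),
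\qquad m=4,6 .
\end{equation}

Let $Q_j(x,\cdot)=N(x+\tau b_{j\tau}(x),\tau I_d)$ and $\bar Q_j=Q_j\cdots Q_1$,
with $\bar Q_0$ the identity. Then $q_{n,j}=p_{j\tau}\bar Q_j$, $q_{n,0}=\rho$, and
\begin{equation}\label{eq:telescope}
q_{n,j}-q_{n,j-1}=\ell_j\bar Q_{j-1},\qquad
\ell_j:=p_{j\tau}Q_j-p_{(j-1)\tau},\qquad 1\le j<n .
\end{equation}

\subsection{Exact steps and Euler steps}

Write $H(\cdot\mid\cdot)$ for relative entropy, $\pi_j(x)$ for the total variation
distance between $\bar Q_j(x,\cdot)$ and $K_{j\tau}(x,\cdot)$, and $\tilde q_j$ for
the law of $Y_{n-j}$.

\begin{lemma}\label{lem:entropy}
Assume \eqref{eq:hyp} with $\gamma\le1$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item For $1\le j<n$, $\int\pi_j^2\,p_{j\tau}$ is at most $C\tau^\gamma$ if
$\gamma<1$, and at most $C\tau\log(1+j)$ if $\gamma=1$.
\item If $n/2\le N<n$ and $\theta=T-N\tau$, then
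$H(p_{N\tau}\mid\tilde q_N)\le C\tau\theta$ and
$\|(\tilde q_N-p_{N\tau})K_{N\tau}\|_1\le C\tau\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The heat equation gives $\partial_sb_s=\frac12\Delta b_s+A_sb_s$. Hence
$d[b_{T-t}(X_t)]=A_{T-t}(X_t)\dd W_t$ on $[0,T)$ by It\^o's formula. Girsanov's
theorem and the It\^o isometry yield
\begin{align*}
\E H\bigl(K_{j\tau,(j-1)\tau}(\xi_{j\tau},\cdot)\mid Q_j(\xi_{j\tau},\cdot)\bigr)
&\le\frac12\int_{(j-1)\tau}^{j\tau}\E|b_s(\xi_s)-b_{j\tau}(\xi_{j\tau})|^2\dd s\\
&\le\frac12\int_{(j-1)\tau}^{j\tau}\min\{s,\tau\}\,\E|A_s(\xi_s)|^2\dd s .
\end{align*}
For $j=1$, we stop both processes at remaining time $s'>0$, let $s'\downarrow0$,
and use the lower semicontinuity of $H$. By \eqref{eq:hyp},
$\E|A_s(\xi_s)|^2\le Cs^{\gamma-2}$. The chain rule for $H$, its monotonicity under
projections, and Pinsker's inequality now give (a) and the first bound in (b).

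For the second bound, write
\[
(\tilde q_N-p_{N\tau})K_{N\tau}
=\sum_{j=N+1}^n\tilde q_j\bigl(Q_j-K_{j\tau,(j-1)\tau}\bigr)K_{(j-1)\tau}.
\]
Both $Q_j(x,\cdot)$ and $K_{j\tau,(j-1)\tau}(x,\cdot)$ are laws of
$x+\tau b_{j\tau}(x)+\sqrt{\tau(1-1/j)}\,Z+\zeta$, with $\zeta$ centered and
independent of $Z$. For $Q_j$, $\zeta$ is $N(0,(\tau/j)I_d)$. For the exact kernel,
$j\zeta$ is a centered sample from $K_{j\tau}(x,\cdot)$. In both cases
$\E|\zeta|^2\le C\tau^2$, because $j>n/2$. Since
$|\nabla^2K_{(j-1)\tau}f|\le C\|f\|_\infty$, Taylor's formula bounds the total
variation of each of the $\theta/\tau$ summands by $C\tau^2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $1\le j<n$ and $s=j\tau$. There is a Markov kernel $\mathcal N_j$, which is a
mixture of the random maps
\begin{equation}\label{eq:moves}
x\longmapsto x+a\tau b_{j\tau}(x)+\sqrt{a'\tau}\,Z,\qquad a\in[0,1],\ a'\in[0,2],
\end{equation}
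such that, almost everywhere,
\begin{equation}\label{eq:step}
|\ell_j-\tau^2g_s|\le C\tau^3(p_s\hL_{6,s})\mathcal N_j
+C\int_{s-\tau}^s(s'-s+\tau)^2\,p_{s'}\hL_{6,s'}\dd s' .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $s$ and put $\Dcal_k=\nabla^k\!:\!(p\,b^{\otimes k})$. In
$pQ_j(z)=\int p(x)G_\tau(z-x-\tau b(x))\dd x$, expand in the shift $\tau b(x)$ to
order five. Since $|\nabla^kG_\tau|\le C\tau^{-k/2}G_{2\tau}$,
\[
\Bigl|pQ_j(z)-\sum_{k=0}^5\frac{(-\tau)^k}{k!}P_\tau\Dcal_k(z)\Bigr|
\le C\tau^3\int_0^1\!\!\int p(x)|b(x)|^6G_{2\tau}(z-x-a\tau b(x))\dd x\dd a .
\]
For $k=3,4,5$, place $2k-6$ of the derivatives in $\Dcal_k$ on $G_\tau$. What
remains is $p$ times an expression of weight six, so
$\tau^k|P_\tau\Dcal_k|\le C\tau^3P_{2\tau}(p\hL_6)$. For $k=0,1,2$, expand $P_\tau$
in powers of $\tau\Delta/2$ to order $2-k$. The remainder in
$\tau^kP_\tau\Dcal_k$ is at most
$C\tau^3\int_0^1P_{a\tau}|\Delta^{3-k}\Dcal_k|\dd a$, and $\Delta^{3-k}\Dcal_k/p$
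has weight six. Thus, up to the first term on the right of \eqref{eq:step},
$pQ_j$ equals
\begin{equation}\label{eq:euler-taylor}
p+\tau\bigl(\tfrac12\Delta p-\Dcal_1\bigr)
+\tfrac{\tau^2}2\bigl(\tfrac14\Delta^2p-\Delta\Dcal_1+\Dcal_2\bigr).
\end{equation}

Now let $\partial=-\partial_s$. From $p=G_{T-s}h_s$ and the heat equation,
\[
\partial p=\tfrac12\Delta p-\Dcal_1,\qquad
\partial(pb)=\tfrac12\Delta(pb)-\nabla\cdot(p\,b\otimes b+pA).
\]
Hence $\partial^2p=\frac14\Delta^2p-\Delta\Dcal_1+\Dcal_2-2g$, and
\eqref{eq:euler-taylor} equals
$p+\tau\partial p+\frac{\tau^2}2\partial^2p+\tau^2g$. Since $\partial^3p/p$ has
weight six, Taylor's formula for $p_{s-\tau}$ gives \eqref{eq:step}. When $j=1$, we
apply that formula on $[s'',\tau]$ and use $p_{s''}\to\rho$ in $L^1$ as
$s''\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:base}}

\begin{proof}
Take $N=n-\lceil n/\log^2n\rceil$, so that $\theta=T-N\tau\asymp(\log n)^{-2}$.

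Step 1.
By \eqref{eq:Theta} and \eqref{eq:step},
\begin{equation}\label{eq:ell}
\|\ell_j\|_1\le C\bigl(\tau^\gamma j^{\gamma-2}+\tau^2\theta^{-2}\bigr),
\qquad 1\le j\le N .
\end{equation}
For $j=1$, the integral in \eqref{eq:step} contributes
$C\int_0^\tau s^{\gamma-1}\dd s$. With \eqref{eq:telescope}, this proves
$\|q_{n,J}-\rho\|_1=O(\tau^\gamma)$.

Step 2.
Let $\gamma\le1$, and write $\tilde q=\tilde q_N$, $p=p_{N\tau}$. Then
\[
\|q_n-q_{n,N}\|_1=\|(\tilde q-p)\bar Q_N\|_1
\le\|(\tilde q-p)K_{N\tau}\|_1+2\int|\tilde q-p|\,\pi_N .
\]
We have
$|\tilde q-p|\le(\sqrt{\tilde q}-\sqrt p)^2+2|\sqrt{\tilde q}-\sqrt p|\sqrt p$ and
$\int(\sqrt{\tilde q}-\sqrt p)^2\le H(p\mid\tilde q)$. Lemma~\ref{lem:entropy} and
the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:initial}
\|q_n-q_{n,N}\|_1\le C\tau\theta
+C\Bigl(\tau\theta\int\pi_N^2\,p\Bigr)^{1/2}=o(\tau^\gamma).
\end{equation}
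If $\gamma<1$, summing \eqref{eq:ell} over $J<j\le N$ proves (i).

Step 3.
Let $\gamma=1$, $J<j\le N$, and $s=(j-1)\tau\ge\tau$. On $[s,s+\tau]$ we have
$\hT_6\le\Theta_j^*:=C((j\tau)^{-2}+\theta^{-3})$. The function
$\partial_sg_s/p_s$ has weight six. Also,
$\partial_sa_s=\phi P_s[(\partial_s+\frac12\Delta)(G_{T-s}R_s)]$ is $\rho(z)$ times
the $\E_z$-mean of an expression of weight six. Together with
Lemma~\ref{lem:step}, these facts give
\[
\|\ell_j-\tau^2g_s\|_1
+\Bigl\|\tau^2a_s-\tau\int_s^{s+\tau}a_{s'}\dd s'\Bigr\|_1\le C\tau^3\Theta_j^* .
\]
By H\"older's inequality, $\pi_{j-1}^3\le\pi_{j-1}^2$, and
Lemma~\ref{lem:entropy}(a),
\[
\|g_s\bar Q_{j-1}-a_s\|_1\le2\int p_s|R_s|\,\pi_{j-1}
\le C(\Theta_j^*)^{2/3}\bigl(\tau\log(1+j)\bigr)^{1/3}.
\]
Summing \eqref{eq:telescope} over $j$, we obtain
\[
\Bigl\|q_{n,N}-q_{n,J}-\tau\int_{J\tau}^{N\tau}a_s\dd s\Bigr\|_1
\le C\tau\sum_{j>J}\frac{\log^{1/3}(1+j)}{j^{4/3}}+C\tau^{4/3}\log^5n .
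\]
The series is at most $CJ^{-1/4}$. Since
$\int_{N\tau}^T\|a_s\|_1\dd s\le C\theta$ by \eqref{eq:a-early}, assertion (ii)
follows from \eqref{eq:initial}.

Step 4.
Let $\gamma>1$. For $s\le T/2$ we have $\|a_s\|_1\le Cs^{\gamma-2}$, so
$\Gamma_\eta$ converges in $L^1$. Condition \eqref{eq:hyp} also holds with
exponent $1$, and $\|q_{n,J}-\rho\|_1=o(\tau)$ by Step 1. Thus (ii) gives
$\limsup_n\tau^{-1}\|q_n-\rho-\tau\Gamma_0\|_1\le CJ^{-1/4}$ for every $J$, which
proves (iii).
\end{proof}

\subsection{A formula for the interior term}

\begin{lemma}\label{lem:formula}
Let $\Xi_s(x)=\frac12\nabla\cdot b_s(x)+\frac14|b_s(x)|^2
-\frac{x\cdot b_s(x)}{2(T-s)}$. For $0<\eta<T$,
\[
\Gamma_\eta(z)=\rho(z)\Bigl(\E_z\Xi_\eta(\xi_\eta)+\frac{z\cdot\bar z}{2T^2}
-\frac{|\bar z|^2}{4T^2}+\frac14\int_\eta^T\E_z|A_s(\xi_s)|^2\dd s\Bigr).
\]
\end{lemma}

\begin{proof}
Put $t=T-s$ and $w=\nabla\log p_s=b-x/t$. The space--time generator of the bridge
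is $\Gcal=\partial_s+\frac12\Delta-(x/t)\cdot\nabla$. From
$\partial_sb=\frac12\Delta b+Ab$ and $\Gcal(x/t)=0$, we get $\Gcal b=\Delta b+Aw$
and
\begin{gather*}
\Gcal(\nabla\cdot b)=\Delta\nabla\cdot b+w\cdot\Delta b+|A|^2,\qquad
\Gcal|b|^2=2b\cdot\Gcal b+|A|^2,\\
\Gcal(x\cdot b/t)=(x/t)\cdot\Gcal b+t^{-1}\nabla\cdot b .
\end{gather*}
On the other hand,
$-2R=\Delta\nabla\cdot b+2w\cdot\Delta b+|A|^2-t^{-1}\nabla\cdot b+w\cdot Aw$.
Hence $\Gcal\Xi=-R+\frac14|A|^2$. All these functions have polynomial growth in
$x$, so It\^o's formula gives, for $\eta<s<T$,
\[
\int_\eta^s\E_zR_{s'}(\xi_{s'})\dd s'
=\E_z\Xi_\eta(\xi_\eta)-\E_z\Xi_s(\xi_s)
+\frac14\int_\eta^s\E_z|A_{s'}(\xi_{s'})|^2\dd s' .
\]
Gaussian integration by parts in \eqref{eq:bridge} shows that
\[
t^{-1}\E_z[\xi_s\cdot b_s(\xi_s)]
=\frac zT\cdot\E_zb_s(\xi_s)+\frac sT\,\E_z(\nabla\cdot b_s)(\xi_s).
\]
Since $b_T(0)=\bar z/T$, it follows that
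$\E_z\Xi_s(\xi_s)\to|\bar z|^2/(4T^2)-z\cdot\bar z/(2T^2)$ as $s\uparrow T$.
\end{proof}

\section{Drift bounds}\label{sec:drift}

In this section $D$ is either a bounded open set with $C^2$ boundary or, when
$d=1$, a finite union of bounded open intervals that may share endpoints. We assume
that $\rho\asymp r^\beta$ on $D$ for some $\beta>-1$. This covers
Theorem~\ref{thm:main} and, with $\beta=1$ and $\nu=1$, Theorem~\ref{thm:pl}. Fix
$r_0>0$ so small that $(y,u)\mapsto y+u\nu(y)$ is a $C^1$ diffeomorphism of
$\partial D\times(-2r_0,2r_0)$ onto $\{r<2r_0\}$, with Jacobian $1+O(|u|)$. In these
coordinates one sees that, for every exponent $\beta'>-1$,
\begin{equation}\label{eq:ball}
\int_{D\cap B(z,a)}r^{\beta'}\dd x\le Ca^d(r(z)+a)^{\beta'},
\qquad z\in\overline D,\ a>0 .
\end{equation}
For $s\le4T$, the set $D\cap B(z,\sqrt s)$ contains a ball of radius comparable to
$\sqrt s$ on which $r\asymp r(z)+\sqrt s$. Combining this with \eqref{eq:ball},
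summed over dyadic annuli, gives
\begin{equation}\label{eq:h-size}
h_s(z)\asymp(r(z)+\sqrt s)^\beta,\qquad z\in\overline D,\ 0<s\le4T .
\end{equation}

The following estimate holds at every $x$, inside or outside $D$.

\begin{lemma}\label{lem:drift}
Let $\kappa\in\{0,1,3\}$ and $z\in D$. Suppose that the weak derivatives of $\rho$
satisfy $|\nabla^i\rho|\le Cr^{\beta-i}$ on $B(z,r(z)/2)$ for $i\le\kappa$. For
$x\in\R^d$, $0<s\le T$, $1\le k\le6$, and $i=\min\{k,\kappa\}$,
\begin{equation}\label{eq:drift}
\frac{|\nabla^kh_s(x)|}{h_s(x)}\le Cs^{-k/2}
\Bigl(1+\frac{r(z)}{\sqrt s}\Bigr)^{-i}\Bigl(1+\frac{|x-z|}{\sqrt s}\Bigr)^{k+i}.
\end{equation}
Consequently, under $\E_z$ and for $m=4,6$,
\begin{equation}\label{eq:Lambda}
\Lambda_{m,s}(\xi_s)\le Cs^{-m/2}\bigl(1+r(z)/\sqrt s\bigr)^{-\kappa}(1+|Z|)^{2m},
\end{equation}
and the same bound holds for $\hL_{m,s}(\xi_s)$ when $s\le T/2$.
\end{lemma}

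\begin{proof}
Comparing Gaussian kernels gives $h_s(x)\ge C^{-1}e^{-|x-z|^2/s}h_{s/2}(z)$ and
$h_{2s}(x)\le Ce^{|x-z|^2/s}h_{4s}(z)$. By \eqref{eq:h-size},
\[
\int e^{|x-x'|^2/(4s)}K_s(x,x')\dd x'=2^{d/2}\frac{h_{2s}(x)}{h_s(x)}
\le Ce^{2|x-z|^2/s}.
\]
By Markov's inequality, the $k$th moment of $|x-x'|/\sqrt s$ under $K_s(x,\cdot)$ is
therefore at most $C(1+|x-z|/\sqrt s)^k$. Since $s^{k/2}\nabla^kh_s/h_s$ is the
mean of a polynomial of degree $k$ in $(x-x')/\sqrt s$, this proves
\eqref{eq:drift} for $\kappa=0$. It also proves it for every $\kappa$ when
$r(z)\le\sqrt s$ or $|x-z|\ge r(z)/8$.

In the remaining case, write $r=r(z)$. Then $h_s(x)\asymp h_{4s}(x)\asymp r^\beta$.
Take a cutoff $\zeta$ at scale $r$ that equals one on $B(z,r/4)$ and is supported
in $B(z,r/2)$. Placing $i$ derivatives on $\zeta\phi$ gives
$|\nabla^kP_s(\zeta\phi)|\le Cr^{\beta-i}s^{-(k-i)/2}$. The support of
$(1-\zeta)\phi$ is at distance at least $r/8$ from $x$, so
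\[
|\nabla^kP_s((1-\zeta)\phi)(x)|\le Cs^{-k/2}e^{-r^2/(Cs)}h_{4s}(x).
\]
These two bounds prove \eqref{eq:drift}. Finally, \eqref{eq:Lambda} follows from
\eqref{eq:bridge} and $im/k\ge\kappa$ for $k\le m$. For $s\le T/2$, the extra term
in $\hL_{m,s}(\xi_s)$ is at most $C(1+|Z|)^m$, and it is absorbed because $r$ is
bounded on $D$.
\end{proof}

A single derivative, as assumed in \cite{KN}, already gives the following rate.

\begin{proposition}\label{prop:lip}
If $\beta>0$, $\rho$ is locally Lipschitz in $D$, and
$|\nabla\rho|\le Cr^{\beta-1}$ a.e.\ in $D$, then $\delta_n=O(n^{-1/2})$.
\end{proposition}

\begin{proof}
By \eqref{eq:Lambda} with $\kappa=1$,
$\E\Lambda_{m,s}(\xi_s)\le Cs^{(1-m)/2}\int_Dr^{\beta-1}$, and the integral is
finite. Apply Theorem~\ref{thm:base} with $\gamma=\frac12$ and $J=1$.
\end{proof}

In the opposite direction, the last Gaussian increment always pushes some mass out
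of $D$.

\begin{lemma}\label{lem:leak}
Let $q=G_\tau*\lambda$ for a nonnegative measure $\lambda$. For every Borel set $S$
and $v\in\R^d$,
\begin{equation}\label{eq:logconvex}
\Bigl(\int_Sq\Bigr)^2\le e^{|v|^2/\tau}\int_{S-v}q\int_{S+v}q .
\end{equation}
In particular, $\|q-\rho\|_1\ge C^{-1}\tau^{(1+\beta)/2}$ for small $\tau$,
uniformly in $\lambda$.
\end{lemma}

\begin{proof}
The identity $G_\tau(x)^2=e^{|v|^2/\tau}G_\tau(x-v)G_\tau(x+v)$ and the
Cauchy--Schwarz inequality give \eqref{eq:logconvex}. Fix $y_0\in\partial D$, the
leftmost point if $d=1$, and a small neighborhood $U$ of $y_0$ in $\partial D$. Take
$S=\{y+u\nu(y):y\in U,\ 0<u<\sqrt\tau\}$ and $v=4\sqrt\tau\,\nu(y_0)$. For small
$\tau$, the set $S-v$ does not meet $D$, and $S+v\subset\{r\le5\sqrt\tau\}$. With
$E=\tau^{-(1+\beta)/2}\|q-\rho\|_1$, inequality \eqref{eq:logconvex} yields
$(C^{-1}-E)_+^2\le e^{16}E(C+E)$. Hence $E$ is bounded below.
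\end{proof}

\begin{remark}\label{rem:reg}
Lemma~\ref{lem:leak} applies to \eqref{eq:euler} with any drift. Thus, for
$\beta\le1$, the order in Theorem~\ref{thm:main} cannot be improved by the
regularization of \cite{EN,KN}, whatever $\varepsilon_n$ is. For fixed $n$, the
regularized drifts converge pointwise as $\varepsilon\downarrow0$, so the output
density converges to $q_n$ in $L^1$ by Scheff\'e's lemma. Our asymptotics therefore
also hold for the regularized sampler if $\varepsilon_n\downarrow0$ fast enough.
\end{remark}

\section{Boundary asymptotics}\label{sec:boundary}

Under Assumption~\ref{ass}, we have $\rho\asymp r^\beta$, and
Lemma~\ref{lem:drift} applies at every $z\in D$ with $\kappa=3$. Integrating
\eqref{eq:Lambda} against $\rho$ gives \eqref{eq:hyp} with
\begin{equation}\label{eq:gamma}
\gamma=\min\{(1+\beta)/2,\ 5/4\}.
\end{equation}
For $f\in L^1(\R)$, define a boundary layer by
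\[
(\Bcal_\tau f)(y+u\nu(y))=\tau^{-1/2}c(y)f(u/\sqrt\tau),\qquad |u|<r_0,
\]
and by $\Bcal_\tau f=0$ on $\{r\ge r_0\}$. By dominated convergence, as
$\tau\downarrow0$,
\begin{equation}\label{eq:layer-norm}
\|\Bcal_\tau f\|_1\to\|f\|_1\int_{\partial D}c\dd\sigma,\qquad
\int_{\{r>a\}}|\Bcal_\tau f|\to0\quad(a>0).
\end{equation}

Fix $y\in\partial D$ and write $\nu=\nu(y)$. By Assumption~\ref{ass}(a), as
$\epsilon\downarrow0$,
\begin{equation}\label{eq:blowup}
\epsilon^{-\beta}\rho(y+\epsilon w)\to c(y)\,\omega_\beta(w\cdot\nu)
\end{equation}
whenever $w\cdot\nu\ne0$. The convergence also holds in $L^1(e^{-a|w|^2}dw)$ for
every $a>0$. Indeed, \eqref{eq:ball} with $\beta'=\beta p>-1$, $p>1$, gives uniform
integrability. Convolving with the heat kernel and its derivatives, we find that,
for each $s>0$ and locally uniformly in $w$,
\begin{equation}\label{eq:drift-limit}
\begin{aligned}
\epsilon\,b_{\epsilon^2s}(y+\epsilon w)&\to(\log P_s\omega_\beta)'(w\cdot\nu)\,\nu,\\
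\epsilon^2A_{\epsilon^2s}(y+\epsilon w)&\to
(\log P_s\omega_\beta)''(w\cdot\nu)\,\nu\otimes\nu .
\end{aligned}
\end{equation}

\subsection{Three boundary lemmas}

The first lemma identifies the contribution of finitely many final steps.

\begin{lemma}\label{lem:last}
Let Assumption~\ref{ass} hold with $\beta\le1$, and fix $J\ge1$. Then
$\mq_J-\omega_\beta\in L^1(\R)$ and
\[
\bigl\|\tau^{-\gamma}(q_{n,J}-\rho)-\Bcal_\tau(\mq_J-\omega_\beta)\bigr\|_1\to0,
\qquad\gamma=(1+\beta)/2 .
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $J$.

Step 1.
By \eqref{eq:drift} with $\kappa=0$, we have
$\tau|b_{j\tau}(x)|\le C(\sqrt\tau+|x-z|)$ for $j\le J$, $x\in\R^d$, and $z\in D$.
Under $\E_z$, start at $\xi_s$ with $s\le J\tau$, and apply at most $J$ maps of the
form \eqref{eq:moves} with $j\le J$. The endpoint $\zeta$ then satisfies
\begin{equation}\label{eq:short}
|\zeta-z|\le C\sqrt\tau\,(1+|\mathbf Z|),
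\end{equation}
where $\mathbf Z$ collects all the Gaussian variables used. If
$r(\zeta)>M\sqrt\tau$ with $M\ge1$, then either $r(z)>M\sqrt\tau/2$ or
$1+|\mathbf Z|\ge M/C$. Hence \eqref{eq:Lambda} gives
\begin{align*}
\E\bigl[\hL_{m,s}(\xi_s);\ r(\zeta)>M\sqrt\tau\bigr]
&\le Cs^{-m/2}\int_D\frac{r^\beta}{(1+r/\sqrt s)^3}
\bigl(\mathbf 1_{\{r>M\sqrt\tau/2\}}+e^{-M^2/C}\bigr)\dd z\\
&\le Cs^{\gamma-m/2}M^{\beta-2}.
\end{align*}
Now $|q_{n,J}-\rho|\le\sum_{j\le J}|\ell_j|\bar Q_{j-1}$. Bound $|\ell_j|$ by
\eqref{eq:step} and $|g_s|\le Cp_s\hL_{4,s}$, and apply the last display to each
term. This yields
\begin{equation}\label{eq:tight}
\int_{\{r>M\sqrt\tau\}}|q_{n,J}-\rho|\le C\tau^\gamma M^{\beta-2}.
\end{equation}

Step 2.
Let $\zeta$ now be the position reached from $\xi_{J\tau}$ by the $J$ Euler steps,
just before the last noise is added. Then
\[
q_{n,J}(x)=\int\rho(z)\,\E_zG_\tau(x-\zeta)\dd z,\qquad
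\E_zG_\tau(x-\zeta)\le C\tau^{-d/2}e^{-|x-z|^2/(C\tau)},
\]
where the bound follows from \eqref{eq:short}. Substitute $z=y+\sqrt\tau w$ and
$x=y+\sqrt\tau u\nu$. By \eqref{eq:drift-limit}, $(\zeta-y)/\sqrt\tau$ converges
almost surely for each $w$. The limit is the corresponding point of a chain started
at $w+\sqrt JZ$. Its normal coordinate follows the maps defining $\mq_J$, and its
tangential coordinates form an independent Gaussian random walk. The Gaussian bound
and \eqref{eq:blowup} allow us to pass to the limit in the integral. Integrating
out the tangential part of $w$, we get
\[
\tau^{-\beta/2}q_{n,J}(y+\sqrt\tau u\nu)\to c(y)\,\mq_J(u).
\]
By \eqref{eq:ball}, the left side is bounded uniformly in $y$ and $|u|\le M$. Also,
$\tau^{-\beta/2}\rho(y+\sqrt\tau u\nu)\to c(y)\omega_\beta(u)$, with the integrable
bound $C|u|^\beta$. Dominated convergence in the coordinates $(y,u)$ shows that the
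difference in the statement tends to zero in $L^1(\{r\le M\sqrt\tau\})$.

Since $\|q_{n,J}-\rho\|_1=O(\tau^\gamma)$, the integral
$\int_{-M}^M|\mq_J-\omega_\beta|$ is bounded independently of $M$. Thus
$\mq_J-\omega_\beta\in L^1$, and letting $M\to\infty$ in \eqref{eq:tight} finishes
the proof.
\end{proof}

The second lemma treats $\beta=1$, in the setting of either
Theorem~\ref{thm:main} or Theorem~\ref{thm:pl}. In the first setting, put
$(c_+,c_-)=(c(y),0)$. In the second, reduce $r_0$ so that $\{0<r<2r_0\}$ contains no
break point of $\rho$. In both, Lemma~\ref{lem:drift} applies with $\kappa=3$
whenever $z\in D$ and $r(z)<r_0$. For $y\in\partial D$, let
$\omega(u)=c_+u_++c_-u_-$. Then
\begin{equation}\label{eq:wedge}
|\rho(x)-\omega((x-y)\cdot\nu)|\le C|x-y|^{1+\alpha},\qquad x\in\R^d,
\end{equation}
with $\alpha=1$ in the piecewise linear case. Define
\[
\mh=P_1\omega,\quad \mb=\frac{\mh'}{\mh},\quad
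\mR=-\frac{(\mh\mb')''}{2\mh},\quad F=\omega\,P_1\mR,\quad
f(u)=\frac2u\int_0^uF(v)\dd v .
\]

\begin{lemma}\label{lem:critical}
In these two settings, the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}
\item The function $f$ is bounded, and $f(u)=2k/u+O(|u|^{-3})$ as $|u|\to\infty$,
where $k=\int_0^\infty F$. If $c_+c_-=0$, then $k=0$.
\item There are $\epsilon,s_0>0$ such that, uniformly in $y\in\partial D$ and
$0<s\le s_0$,
\[
\int_{-r_0}^{r_0}\bigl|a_s(y+u\nu)-s^{-3/2}F(u/\sqrt s)\bigr|\dd u
\le Cs^{-1+\epsilon/4}.
\]
\item For $0<\eta<s_0$ and $u\ne0$,
\[
\int_\eta^{s_0}s^{-3/2}F(u/\sqrt s)\dd s
=\eta^{-1/2}f(u/\sqrt\eta)-s_0^{-1/2}f(u/\sqrt{s_0}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mh''=(c_++c_-)G_1$ and $G_1(v)\le C(1+v^2)\mh(v)$. It follows that
$|\mh^{(i)}(v)|\le C(1+|v|)^i\mh(v)$, so $|\mR|\le C(1+|v|)^4$ and
$|\mR'|\le C(1+|v|)^5$. On a half-line where $\omega>0$, the difference
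$\mh-\omega$ and its derivatives decay at a Gaussian rate, so $\mR(v)=O(v^{-4})$
there. Hence $|F(u)|\le C|u|(1+|u|)^{-4}$. The cancellation is
\[
\int_\R F=\int_\R\mh\,\mR=-\frac12\int_\R(\mh\mb')''=0 .
\]
These two facts give the expansion of $f$. If $c_+c_-=0$, then $F$ vanishes on a
half-line, so $k=0$.

(b) Take $\epsilon=\alpha/40$. Both terms vanish unless $z=y+u\nu\in D$, which we
assume. Under $\E_z$, put $R=R_s(\xi_s)$ and
$\tilde R=s^{-2}\mR(u/\sqrt s+Z\cdot\nu)$. The difference to be estimated is
\[
(\rho(z)-\omega(u))\,\E_zR+\omega(u)\,\E_z(R-\tilde R).
\]
By \eqref{eq:Lambda} and the bounds on $\mR$ in (a),
\[
|R|+|\tilde R|\le Cs^{-1/2}(|u|+\sqrt s)^{-3}(1+|Z|)^8 .
\]
By \eqref{eq:wedge}, the first term therefore has integral at most
$Cs^{-1+\alpha/4}$. In the second term, the region $|u|>s^{1/2-\epsilon}$
contributes at most $Cs^{-1+\epsilon}$, and the event
$|Z|^2>\epsilon\log(1/s)$ contributes at most $Cs^{-1+\epsilon/4}$.

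Suppose then that $|u|\le s^{1/2-\epsilon}$ and $|Z|^2\le\epsilon\log(1/s)$. Put
$x=\xi_s$ and $v=(x-y)\cdot\nu/\sqrt s$. By \eqref{eq:bridge},
$|x-y|\le Cs^{1/2-\epsilon}$ and $|v-u/\sqrt s-Z\cdot\nu|\le C\sqrt s$. Let
$\tilde h(x)=\sqrt s\,\mh(v)/G_T(y)$. The bound \eqref{eq:wedge} also holds for the
pair $\phi$, $\omega/G_T(y)$. Convolving it with $\nabla^iG_s$ gives the first of
the following estimates, for $0\le i\le4$:
\[
s^{\frac{i-1}2}|\nabla^i(h_s-\tilde h)(x)|\le Cs^{\alpha/2-2\epsilon},\qquad
s^{\frac{i-1}2}|\nabla^i\tilde h(x)|\le Cs^{-\epsilon},\qquad
s^{-\frac12}\tilde h(x)\ge C^{-1}s^{2\epsilon}.
\]
The second holds because $|v|\le Cs^{-\epsilon}$. The third holds because
$\mh(v)\ge C^{-1}e^{-a^2}$, where $a=\dist(v,\{\omega>0\})\le|Z|+C\sqrt s$.

For small $s$, the ratios $s^{i/2}\nabla^ih_s/h_s$ and
$s^{i/2}\nabla^i\tilde h/\tilde h$ are thus $O(s^{-3\epsilon})$ and differ by
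$O(s^{\alpha/2-7\epsilon})$. The ratios $s^{i/2}\nabla^iG_{T-s}/G_{T-s}$, $i\ge1$,
are $O(\sqrt s)$. Now $s^2R$ is a polynomial of degree at most four in the ratios
for $h_s$ and $G_{T-s}$. It becomes $\mR(v)$ if we replace $h_s$ by $\tilde h$ and
the Gaussian ratios by zero. Using also the bound on $\mR'$, we conclude that
$|R-\tilde R|\le Cs^{-2+\alpha/2-16\epsilon}$. After multiplication by $\omega(u)$
and integration over $|u|\le s^{1/2-\epsilon}$, this contributes at most
$Cs^{-1+\alpha/2-18\epsilon}=Cs^{-1+2\epsilon}$.

(c) Substitute $v=u/\sqrt s$.
\end{proof}

The third lemma will show that $\Gamma$ does not vanish identically when $\beta>1$.
Let $\Phi$ be the standard normal distribution function,
$\psi_\beta=P_1\omega_\beta$, and $\mb_\beta=\psi_\beta'/\psi_\beta$. Recall that
$\psi_1=x\Phi+G_1$, $\psi_1'=\Phi$, and $\psi_2=x\psi_1+\Phi$.

\begin{lemma}\label{lem:positive}
For every $\beta>1$,
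$I_\beta:=2\int_\R\psi_1(\mb_\beta')^2\dd x>\beta(2-\beta)$.
\end{lemma}

\begin{proof}
Since $I_\beta>0$, we may assume $1<\beta<2$. Write $\mb=\mb_\beta$. The heat
equation and scaling give $\psi_\beta''+x\psi_\beta'=\beta\psi_\beta$, that is,
\begin{equation}\label{eq:riccati}
\mb'=\beta-x\mb-\mb^2 .
\end{equation}
Also, $x\mb\to\beta$ as $x\to+\infty$, and $\mb\sim|x|$ as $x\to-\infty$. Let
$U=\psi_1(\beta\mb-\frac12x\mb^2-\frac13\mb^3)-\frac16\Phi\mb^2$. Then
$U(-\infty)=0$ and $U(+\infty)=\beta^2/2$. By \eqref{eq:riccati},
\[
U'=\psi_1(\mb')^2+\tfrac23\psi_1\mb(\beta\mb_1-\mb)
\le\psi_1(\mb')^2+\tfrac23\beta\,\Phi\,(\beta\mb_1-\mb),
\]
where the inequality follows from $\psi_1\mb_1=\Phi$ and
$(\beta\mb_1-\mb)^2\ge0$. Integration by parts gives
$\int\Phi(\beta\mb_1-\mb)=\E\log(\psi_\beta/\psi_1^\beta)(Z)$, and H\"older's
inequality gives $\psi_\beta\le\psi_1^{2-\beta}\psi_2^{\beta-1}$. Therefore
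\[
I_\beta\ge\beta^2-\tfrac43\beta(\beta-1)L,\qquad
L:=\E\log\frac{\psi_2(Z)}{\psi_1(Z)^2},
\]
and it suffices to prove that $L<\frac32$.

Put $w=\Phi\psi_2/\psi_1^2=x\mb_1+\mb_1^2=1-\mb_1'$. The Cauchy--Schwarz inequality
gives $w\ge1$. Moreover $w\le2$, because $1+\mb_1'(x)$ is the variance of the law
proportional to $u_+G_1(u-x)\dd u$. Since $\Phi(Z)$ is uniform on $(0,1)$,
\[
L=1+\E\log w(Z)\le1+\log\E w(Z).
\]
Now $\mb_1=\frac12(\sqrt{x^2+4w}-x)$ and $\E\mb_1'(Z)=\E[Z\mb_1(Z)]$. With
$a=1+\sqrt2$, we obtain
\begin{align*}
\E w(Z)&=\tfrac32-\tfrac12\E\bigl[Z\sqrt{Z^2+4w(Z)}\bigr]
\le\tfrac32+\E\frac{2Z_+}{\sqrt{Z^2+8}+\sqrt{Z^2+4}}\\
&\le\tfrac32+\E\frac{Z_+}{\sqrt{Z^2+a^2}}=\tfrac32+e^{a^2/2}\Phi(-a),
\end{align*}
using Minkowski's inequality in the second line. Finally,
$\psi_3(-a)=(a^2+2)G_1(a)-(a^3+3a)\Phi(-a)$ is positive, so
\[
e^{a^2/2}\Phi(-a)<\frac{a^2+2}{\sqrt{2\pi}\,(a^3+3a)}<0.147 .
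\]
Thus $\E w(Z)<1.647<\sqrt e$, and $L<\frac32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Step 1.
Fix $z\in D$. By \eqref{eq:Lambda}, $\E_z|A_s(\xi_s)|^2\le Cr(z)^{-3}s^{-1/2}$, so
$V(z)<\infty$. By \eqref{eq:drift} with $k\le2$, the variables $\Xi_\eta(\xi_\eta)$,
$\eta\le T/2$, are dominated by a polynomial in $|Z|$. Since $\phi$ is $C^3$ near
$z$, they converge as $\eta\downarrow0$ to
\[
\tfrac12\Delta\log\phi+\tfrac14|\nabla\log\phi|^2-\frac{z\cdot\nabla\log\phi}{2T}
=\frac{\Delta\sqrt\rho}{\sqrt\rho}+\frac d{2T}-\frac{|z|^2}{4T^2},
\]
evaluated at $z$. Lemma~\ref{lem:formula} therefore shows that
$\Gamma_\eta\to\Gamma$ pointwise.

Step 2.
Let $\beta>1$. By \eqref{eq:gamma}, Theorem~\ref{thm:base}(iii), and Step 1,
$\Gamma\in L^1$ and $\|q_n-\rho-\tau\Gamma\|_1=o(\tau)$. It remains to show that
$\|\Gamma\|_1>0$.

Fix $y\in\partial D$ and let $z=y+\epsilon\nu$. By Assumption~\ref{ass}(b) and the
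Arzel\`a--Ascoli theorem, \eqref{eq:blowup} holds in
$C^2_{\rm loc}(\{w\cdot\nu>0\})$. Hence
$\epsilon^2(\Delta\sqrt\rho/\sqrt\rho)(z)\to\beta(\beta-2)/4$. Replace $s$ by
$\epsilon^2s$ in the definition of $V$. By \eqref{eq:drift-limit} and Fatou's lemma,
\begin{align*}
\liminf_{\epsilon\downarrow0}\epsilon^2V(z)
&\ge\int_0^\infty s^{-2}\,\E\bigl[\mb_\beta'(s^{-1/2}+Z\cdot\nu)^2\bigr]\dd s\\
&=2\int_0^\infty v\,P_1\bigl[(\mb_\beta')^2\bigr](v)\dd v=I_\beta .
\end{align*}
Lemma~\ref{lem:positive} now gives
\[
\liminf_{\epsilon\downarrow0}\epsilon^2\,\frac{\Gamma(z)}{\rho(z)}
\ge\frac{I_\beta-\beta(2-\beta)}4>0 .
\]
This holds on every normal ray, so $\Gamma>0$ on a set of positive measure. Part
(i) follows.

Step 3.
Let $\beta=1$, and let $F,f$ be the functions of Lemma~\ref{lem:critical} for
$(c_+,c_-)=(1,0)$. Those attached to $y$ are $c(y)F$ and $c(y)f$. By part (a) of the
lemma, $f$ is bounded and $O(|u|^{-3})$. By \eqref{eq:Lambda},
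$\int_{\{r\ge r_0\}}|a_s|\le Cs^{-1/2}$ for $s\le T/2$. Together with part (b), this
shows that $\|a_s-s^{-1}\Bcal_sF\|_1$ is integrable at $s=0$. By part (c),
\[
\Gamma_\eta-\Bcal_\eta f=\Gamma_{s_0}-\Bcal_{s_0}f
+\int_\eta^{s_0}(a_s-s^{-1}\Bcal_sF)\dd s,
\]
so the left side converges in $L^1$ as $\eta\downarrow0$. Since
$\Bcal_\eta f\to0$ almost everywhere, Step 1 identifies the limit as $\Gamma$. Thus
$\Gamma\in L^1$ and, for each fixed $J$,
\begin{equation}\label{eq:Gamma-layer}
\|\Gamma_{J\tau}-\Gamma-\Bcal_\tau f_J\|_1\to0,\qquad
f_J(u):=J^{-1/2}f(u/\sqrt J).
\end{equation}

Step 4.
Let $\beta\le1$ and $\gamma=(1+\beta)/2$. Define
\[
E_n=\tau^{-\gamma}(q_n-\rho)-\mathbf 1_{\{\beta=1\}}\Gamma,\qquad
d_J=\mq_J-\omega_\beta+\mathbf 1_{\{\beta=1\}}f_J\in L^1(\R).
\]
Theorem~\ref{thm:base}(i)--(ii), Lemma~\ref{lem:last}, and \eqref{eq:Gamma-layer}
give
\[
\epsilon_J:=\limsup_{n\to\infty}\|E_n-\Bcal_\tau d_J\|_1\longrightarrow0
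\qquad(J\to\infty).
\]
Since $E_n$ does not depend on $J$, \eqref{eq:layer-norm} implies that
$\|d_J-d_{J'}\|_1\int c\dd\sigma\le\epsilon_J+\epsilon_{J'}$. Hence $d_J$ converges
in $L^1(\R)$, and we write its limit as $\mq-\omega_\beta$. As
$\|f_J\|_\infty\to0$, we have $\mq_J\to\mq$ in $L^1_{\rm loc}$. Letting
$J\to\infty$ also gives
\begin{equation}\label{eq:expansion}
\bigl\|q_n-\rho-\mathbf 1_{\{\beta=1\}}\tau\Gamma
-\tau^{(1+\beta)/2}\Bcal_\tau(\mq-\omega_\beta)\bigr\|_1
=o(\tau^{(1+\beta)/2}).
\end{equation}
By \eqref{eq:layer-norm}, the boundary layer concentrates on the null set
$\partial D$, so its $L^1$ norm and that of $\Gamma$ add in the limit. This proves
the limits in (ii) and (iii).

Finally, each $\mq_J$ is the convolution of $G_1$ with a nonnegative measure.
Passing to the limit in \eqref{eq:logconvex} gives
$(\int_0^1\mq)^2\le e\int_{-1}^0\mq\int_1^2\mq$. The function $\omega_\beta$
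violates this inequality, so $L_\beta>0$.
\end{proof}

\subsection{Piecewise linear densities}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:pl}}]
Step 1.
We verify \eqref{eq:hyp} with $\gamma=1$. It suffices to consider $s\le T/2$, and
then $p_s\le C$. By \eqref{eq:Lambda} with $\kappa=3$, the endpoints $z$ with
$r(z)<r_0$ contribute at most $Cs^{1-m/2}$. For $r(z)\ge r_0$, the event
$|\xi_s-z|>r_0/2$ contributes $O(1)$, by \eqref{eq:drift} with $\kappa=0$ and the
Gaussian tail bound. The same is true for the moments of $A_s$ and $\Xi_s$ used
below.

On the complementary event, $h_s(\xi_s)\ge C^{-1}$. The function $\phi$ is
Lipschitz, and $\phi''$ is a bounded function plus finitely many point masses, at
the break points $x_i$. With $\Upsilon_s(x)=\sum_ie^{-(x-x_i)^2/(4s)}$, we get
\[
|h_s'|\le C,\qquad
|h_s^{(k)}|\le Cs^{1-k/2}(1+s^{-1/2}\Upsilon_s)\quad(2\le k\le6),\qquad
\E\Upsilon_s(\xi_s)\le C\sqrt s .
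\]
On this event, therefore,
$\Lambda_{m,s}\le Cs^{1-m/2}(1+s^{-1/2}\Upsilon_s)$, which proves \eqref{eq:hyp}.
Theorem~\ref{thm:base} with $J=1$ yields
\begin{equation}\label{eq:pl}
\delta_n=\tfrac\tau2\|\Gamma_\tau\|_1+O(\tau).
\end{equation}

Step 2.
The same bounds give, for $s\le T/2$,
\[
\int_{\{r\ge r_0\}}\rho(z)\,\E_z|A_s(\xi_s)|^2\dd z\le Cs^{-1/2},\qquad
\int_{\{r\ge r_0\}}\rho(z)\,\E_z|\Xi_s(\xi_s)|\dd z\le C .
\]
Hence $\int_{\{r\ge r_0\}}|\Gamma_\tau|=O(1)$ by Lemma~\ref{lem:formula}. Near each
$y\in\partial D$, Lemma~\ref{lem:critical} gives
\[
\int_{y-r_0}^{y+r_0}|\Gamma_\tau|
=\int_{|v|<r_0/\sqrt\tau}|f(v)|\dd v+O(1)=2|k|\log n+O(1).
\]
In view of \eqref{eq:pl}, the expansion of $\delta_n$ follows once we show that
$|k|=\chi(c_+,c_-)$.

Step 3.
The case $c_+c_-=0$ is in Lemma~\ref{lem:critical}(a), so let $c_\pm>0$. Then
$\mh(x)=c_+\psi_1(x)+c_-\psi_1(-x)$, and $\mb$ satisfies \eqref{eq:riccati} with
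$\beta=1$. Moreover $x\mb\to1$ as $|x|\to\infty$. Put $U=c_+\psi_1/\mh$. The identity
$\Phi(x)\psi_1(-x)+\Phi(-x)\psi_1(x)=G_1(x)$ gives
\[
U'=\frac{c_+c_-G_1}{\mh^2}=\lambda\,\frac{\mb'+\mb^2}{\mh},\qquad
\lambda=\frac{c_+c_-}{c_++c_-}.
\]
Integrating by parts, with all boundary terms vanishing, we obtain
\[
k=\int c_+\psi_1\mR=\frac12\int(\mh\mb')'\,U'
=\frac\lambda2\int(\mb''+\mb\mb')(\mb'+\mb^2)=-\frac\lambda2\int\mb(\mb')^2 .
\]
By \eqref{eq:riccati},
$\int\mb(\mb')^2=\int\mb\mb'(1-x\mb-\mb^2)=\frac13\int\mb^3$. Thus
$|k|=\chi(c_+,c_-)$.

Next, $\mb(x)=U(x)\mb_1(x)-(1-U(x))\mb_1(-x)$ with $\mb_1>0$. So $\mb(x)$, and hence
$\int\mb^3$, is strictly increasing in $c_+/c_-$. When $c_+=c_-$, the function $\mb$
is odd and the integral is zero. Therefore $\chi>0$ exactly when $c_+\ne c_-$. The
bound $\liminf n\delta_n>0$ follows from Lemma~\ref{lem:leak}.
\end{proof}

This settles the order of the error for the triangular kernel mixtures of
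\cite{EN,KN}, for which \cite{KN} gives $O(\sqrt{\log n/n})$.

\begin{corollary}\label{cor:triangular}
Let $\rho(x)=(mh_0)^{-1}\sum_{j=1}^m(1-|x-x_j|/h_0)_+$. For $y\in\partial D$, let
$k_\pm(y)$ be the number of indices $j$ with $x_j=y\pm h_0$. If $k_+(y)$ and
$k_-(y)$ are positive and different for some $y$, then $\delta_n\asymp\log n/n$.
Otherwise $\delta_n\asymp1/n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pl} with $c_\pm(y)=k_\pm(y)/(mh_0^2)$.
\end{proof}

For instance, with $h_0=1$, the centers $-1,1$ give the order $1/n$, while the
centers $-1,1,1$ give $\log n/n$.

\section{Concluding remarks and future directions}\label{sec:remarks}

The Fisher information of the target becomes infinite at $\beta=1$, but
Theorem~\ref{thm:main} shows that the sampler still has first order there. What
changes at this value is the location of the error, which passes from the interior
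to a layer of width $\sqrt{T/n}$ around the boundary. No change occurs at
$\beta=\frac12$.

Our results concern the exact drift and a fixed target, and we have not tracked how
the remainders depend on the dimension. The constants $L_\beta$ are characterized
by a one-dimensional scheme, but we have no closed form for them. It would also be
useful to know how slowly $\varepsilon_n$ may decrease in Remark~\ref{rem:reg}.

Theorem~\ref{thm:base} uses only the moment condition \eqref{eq:hyp}. It should
therefore be possible to treat domains with corners, and densities that vanish on
both sides of a hypersurface. In the second case, for $\beta=1$, we expect the sum
in Theorem~\ref{thm:pl} to become a surface integral of $\chi$.

\begin{thebibliography}{99}

\bibitem{BT} V.~Bally and D.~Talay, The law of the Euler scheme for stochastic
differential equations I, \emph{Probab. Theory Related Fields} 104 (1996), 43--60.

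\bibitem{BD} N.~Brosse and A.~S. Dalalyan, Boundary-layer asymptotics for
Gaussian-smoothed singular measures, arXiv:2607.04514.

\bibitem{DF} \emph{Distribution-free regularity bounds for diffusion models},
arXiv:2612.37978.

\bibitem{ELS} R.~Eldan, J.~Lehec, and Y.~Shenfeld, Stability of the logarithmic
Sobolev inequality via the F\"ollmer process, \emph{Ann. Inst. Henri Poincar\'e
Probab. Stat.} 56 (2020), 2253--2269.

\bibitem{EN} K.~Endo and Y.~Nakano, Weak approximation of Schr\"odinger--F\"ollmer
diffusion, arXiv:2403.03446.

\bibitem{Follmer} H.~F\"ollmer, Time reversal on Wiener space, in \emph{Stochastic
Processes---Mathematics and Physics}, Lecture Notes in Math. 1158, Springer, 1986,
119--129.

\bibitem{Huang} J.~Huang, Y.~Jiao, L.~Kang, X.~Liao, J.~Liu, and Y.~Liu,
Schr\"odinger--F\"ollmer sampler: sampling without ergodicity, arXiv:2106.10880.

\bibitem{HMP} S.~Hurault, T.~Moreau, and G.~Peyr\'e, Geometry-aware discretization
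error of diffusion models, arXiv:2605.08392.

\bibitem{JZ} N.~Jain and T.~Zhang, A sharp KL-convergence analysis for diffusion
models under minimal assumptions, arXiv:2508.16306.

\bibitem{JZL} Y.~Jiao, Y.~Zhou, and G.~Li, Optimal convergence analysis of DDPM for
general distributions, arXiv:2510.27562.

\bibitem{KN} T.~Kaneko and Y.~Nakano, Total variation bounds for
Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities,
arXiv:2611.02542.

\bibitem{Koike} Y.~Koike, Connections between the F\"ollmer process and the
denoising diffusion probabilistic model, arXiv:2605.18040.

\bibitem{LY} G.~Li and Y.~Yan, $O(d/T)$ convergence theory for diffusion
probabilistic models under minimal assumptions, arXiv:2409.18959.

\bibitem{TT} D.~Talay and L.~Tubaro, Expansion of the global error for numerical
schemes solving stochastic differential equations, \emph{Stochastic Anal. Appl.} 8
(1990), 483--509.

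\bibitem{WZ} X.~Wang and X.~Zhang, Total variation error bounds for
Schr\"odinger--F\"ollmer samplers, arXiv:2611.12447.

\end{thebibliography}

\end{document}
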